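# Menus instead of adaptivity: How long must a fixed-form test be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Deb and Stewart (2018), a principal assigns $T$ tasks, each chosen in light of earlier results, to an agent who knows his ability and can fail on purpose. We ask what adaptivity is worth if she can instead offer a menu of fixed-form tests, whose tasks are drawn before the agent starts work. With $I$ types and arbitrary abilities, such a menu reproduces every type's probability of passing any adaptive test, up to any fixed additive error, in $O(T\min\{\log I,\log^2T\})$ periods. It gives no type a reason to shirk. This rate is tight in the worst case for all large $T$ and $I$. Under group monotonicity, we also find the worst-case cost of shirking: order $T\log T$ adaptive periods are sufficient, and sometimes necessary, to match a $T$-period full-effort test up to a fixed error.

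**Keywords.** Adaptive testing, menus, self-selection, ratcheting, sample complexity.

**JEL classification.** C44, D82, D83.

## 1. Introduction

This paper asks whether a principal who tests a strategic agent needs an adaptive test. An interviewer can choose each question in light of the previous answers, but the candidate may then give wrong answers to steer the interview. A written examination that rewards correct answers has no such defect. It can also accommodate different candidates, by letting them choose which paper to sit. How much longer than the interview does the examination have to be?

We use the model of Deb and Stewart (2018). The agent privately knows his probability of success on each task, can lower it at no cost, and wants to pass. The principal wants to pass only good types. Deb and Stewart solve her problem when one task is most informative and *group monotonicity* holds, meaning that each good type is at least as able as each bad type on every task. Outside that case, their examples show that optimal tests can be intricate and can induce deliberate failure.

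Our main result is that this intricacy saves little time. Fix an error tolerance. In any environment with $I$ types, the passing probabilities of any $T$-period adaptive test can be reproduced within that tolerance by a menu of fixed-form tests whose length is of order

$$T\min\{\log I,\ \log^2T\}$$

(Theorem 1). In these tests, an extra success never hurts. The factor $\log I$ comes from a union bound. The factor $\log^2T$ holds however many types and tasks there are. Without a menu, the required length can be exponential in $T$ (Example 1).

The rate cannot be improved. For all large $T$ and $I$, there is a group monotone environment in which a $T$-period adaptive test is almost perfect, while every fixed-form menu shorter than a constant times this bound is almost worthless (Theorem 2). Thus adaptivity has two uses. It finds out which test suits the agent, and a menu can do that instead. It also speeds up the checking of his claim, and this is worth a factor of order $\min\{\log I,\log^2T\}$ in the worst case.

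The same constructions compare a strategic agent with one who always exerts full effort. Under group monotonicity, a $T$-period test of the latter can be matched, up to a fixed error, by a test of length $O(T\log T)$ in which no one gains from shirking (Theorem 3). The logarithm is sometimes necessary, even when all adaptive tests and menus are allowed (Theorem 4).

### Related literature

Deb and Stewart show that a menu can strictly improve on a single adaptive test. Hancart (2022) characterizes optimal menus drawn from a given set of tests. Ball and Kattwinkel (2019) compare tests that an agent can fail at will. Bergemann, Koh, and Morris (2026) study mechanisms for agents who can conceal capabilities, and Cetemen and Dilmé (2026) study dynamic testing with costly manipulation. Our concern is the number of periods needed to replace one kind of test by another.

The closest antecedent of Theorem 1 is in query complexity, where observations are noiseless. Raz et al. (1999) observe that one message from a prover is as useful as an extended interaction. Aaronson (2008, Lemma 5 of the arXiv version) shows that a claimed input can be checked nonadaptively at a constant-factor cost. We borrow his idea of sampling the tasks that the claimed type would have faced. Our results show that his constant becomes unbounded under noise, and they identify its order.

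A single logarithmic gain from adaptivity is familiar in noisy computation and sparse detection (Reischuk and Schmeltz 1991, Feige et al. 1994, Haupt, Castro, and Nowak 2011). The easy case of Theorem 2 is a version of that phenomenon. Naghshvar and Javidi (2013) study gains from adaptivity for fixed hypotheses as errors vanish. Lee and Valiant (2021) prove adaptive lower bounds for mixtures of coins. We fix the error and seek bounds that are uniform over environments.

Our upper bounds use Levin's device of spreading work over dyadic scales (see Goldreich 2017) and Wald's (1947) sequential test. Our lower bounds use random codebooks as in Han and Verdú (1993), and signals detectable only with a key, as in covert communication (Bash, Goeckel, and Towsley 2013). That seemingly helpful changes to data can hinder inference, as in Theorem 4, is a theme of Moitra, Perry, and Wein (2016) and Larsen, Pabbaraju, and Shetty (2026).

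## 2. Model

**Types.** There is a finite set $Q$ of tasks. An *ability* is a function $\theta:Q\to(0,1)$. Abilities are ordered pointwise, and $\theta\wedge\theta'$ denotes the pointwise minimum. The agent privately knows his type $i\in\{1,\dots,I\}$, where $I\ge2$. Type $i$ has ability $\theta_i$ and prior probability $\pi_i$, and is either good or bad. Distinct types may have the same ability. Given task $q$, the agent chooses an unobserved, costless effort $a\in[0,1]$ and succeeds with probability $a\theta_i(q)$. *Group monotonicity* holds if $\theta_i\ge\theta_j$ whenever $i$ is good and $j$ is bad.

**Tests.** A deterministic test of length $T$ assigns a task in each of $T$ periods, as a function of past outcomes, and then passes or fails the agent. A *test* $\rho$ is a lottery over deterministic tests, to which the principal commits. The agent sees tasks and outcomes as they occur. Short tests can be padded with ignored tasks. We take $T\ge2$, and logarithms are natural unless a base is shown.

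**Menus and payoffs.** A *menu* is a finite set of tests, possibly a singleton. The agent chooses a test and an effort strategy to maximize his probability of passing. Let $v_i$ denote this maximum for type $i$. The principal's payoff is

$$\sum_{i\text{ good}}\pi_iv_i-\sum_{j\text{ bad}}\pi_jv_j .$$

We write $f(\theta;\rho)$ for the probability that ability $\theta$ passes $\rho$ under full effort.

**Fixed-form tests.** A test is *fixed-form* if each deterministic test in its support assigns a list of tasks that does not depend on outcomes.

**Monotone tests.** Think of a deterministic test as having finitely many slots, each holding a task and a potential outcome. In each period it opens a new slot, chosen according to the history. It is *monotone* if it has such a description in which changing any potential outcome from failure to success never turns a pass into a fail. A test is monotone if every deterministic test in its support is. For example, a fixed-form test is monotone if its verdict is nondecreasing in each outcome.

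**Observation 1.** *For every test $\rho$ and strategy $\sigma$, there is a test $\rho^\sigma$ of the same length such that each ability $\theta$ using $\sigma$ passes $\rho$ with probability $f(\theta;\rho^\sigma)$. If $\rho$ is fixed-form, so is $\rho^\sigma$. Moreover, ability $\theta$ can pass $\rho$ with probability $f(\theta';\rho^\sigma)$ for any $\theta'\le\theta$.*

To obtain $\rho^\sigma$, the principal records each success as a failure with probability one minus the effort that $\sigma$ prescribes, and runs $\rho$ on the recorded history. For the last claim, the agent multiplies the prescribed effort by $\theta'(q)/\theta(q)$.

**Observation 2.** *In a monotone test, full effort is optimal for every ability, and $f$ is nondecreasing in ability.*

To see this, attach an independent uniform variable to each slot, and let a success occur when it is at most $a\theta(q)$. Fill unopened slots with their full-effort outcomes. Lowering effort or ability then lowers the array of outcomes slot by slot.

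## 3. Benchmark: A single fixed-form test

Without a menu, adaptivity can be worth an exponential factor.

**Example 1.** There are $T-1$ background tasks, and a specialty task $q_s$ for each $s\in\{0,1\}^{T-1}$. For each $s$ there is one good and one bad type, and the prior is uniform. Both can do background task $t$ exactly when $s_t=1$. The good type can also do $q_s$, and neither can do anything else. Here "can" and "cannot" mean success probabilities $1-\kappa$ and $\kappa$.

An adaptive test reads $s$ from the background tasks and passes the agent if he succeeds at $q_s$. As $\kappa\to0$, its payoff approaches the first-best value $1/2$.

A list of $S$ tasks contains at most $S$ specialties. If it omits $q_s$, the two types labeled $s$ do equally well when the bad one copies the good one's strategy. A fixed-form test therefore yields at most $S/2^T$. Yet the menu of one-period tests "succeed at $q_s$" approaches the first best. ◊

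## 4. Menus of fixed-form tests

### 4.1 Replacing adaptivity

For probabilities $a$ and $b$, let $H(a,b)=1-\sqrt{ab}-\sqrt{(1-a)(1-b)}$ be the squared Hellinger distance. The first lemma is a version of a known chain rule (Jayram 2009, Foster et al. 2024). Its short proof, and all other omitted proofs, are in the Appendix.

**Lemma 1.** *Let $\rho$ have length $T$ and let $m$ be an ability. Let $Tw(q)$ be the expected number of times $\rho$ assigns $q$ to ability $m$ under full effort. Then, for every ability $\theta$,*

$$\big(f(m;\rho)-f(\theta;\rho)\big)^2\le16\,T\sum_q w(q)H\big(m(q),\theta(q)\big).$$

The distribution $w$ does not depend on $\theta$. One source of tasks therefore carries evidence against every rival to $m$. The next lemma turns this evidence into a test.

**Lemma 2.** *Let $\gamma\in(0,1/2)$, let $\rho$ have length $T$, and let $m$ be an ability. Let $D$ be a finite set of abilities with $|f(m;\rho)-f(m\wedge\theta;\rho)|\ge\gamma$ for all $\theta\in D$. Then there is a monotone test that passes $m$ with probability at least $1-\gamma$ and each $\theta\in D$ with probability at most $\gamma$. It can be chosen to be any one of the following:*

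- *(a) fixed-form, of length $O(T\log(|D|+2))$;*
- *(b) fixed-form, of length $O(T\log^2T)$;*
- *(c) adaptive, of length $O(T\log T)$.*

*The constants depend only on $\gamma$ and are polynomial in $1/\gamma$.*

Parts (b) and (c) look for weaknesses rather than for particular rivals. A weakness of Hellinger size $2^{-k}$ takes about $2^k$ repetitions to detect, so the test looks for one with probability $2^{-k}$. Every scale then has the same expected cost, and only $O(\log T)$ scales matter. A fixed-form test pays a second logarithm because it must schedule enough repetitions in advance to prevent false alarms.

**Theorem 1.** *For every $\eta\in(0,1/2)$ there is a constant $C$ with the following property. In any environment with $I$ types, let $v_1,\dots,v_I$ be the passing probabilities from a test, or menu of tests, of length $T$. Then there is a menu of monotone fixed-form tests of length at most*

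$$C\,T\min\{\log I,\ \log^2T\}$$

*whose passing probabilities satisfy $|v_i'-v_i|\le\eta$ for every $i$. In particular, the principal's payoff changes by at most $\eta$ under every prior.*

*Proof.* Apply Observation 1 to the test and strategy chosen by type $i$. This gives a test $\rho_i$ with $f(\theta_i;\rho_i)=v_i$ and $f(\theta_i\wedge\theta_j;\rho_i)\le v_j$ for all $j$. Apply the shorter of Lemma 2(a) and (b), with $m=\theta_i$, $\gamma=\eta$, and $D=\{\theta_j:v_j\le v_i-\eta\}$. Item $i$ of the new menu runs the resulting test and honors a pass with probability $v_i$.

Type $j$ obtains at least $(1-\eta)v_j$ from item $j$. From item $i$, he obtains at most $v_i$ in any case, and at most $\eta$ if $v_i\ge v_j+\eta$. Hence $|v_j'-v_j|\le\eta$. □

The agent's freedom to shirk is what lets the new tests be monotone. Since type $j$ can imitate $\theta_i\wedge\theta_j$, any advantage of $i$ over $j$ must come from tasks on which $j$ is weaker.

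### 4.2 The bound is tight

Call an environment *simple* if it has one good type, who has prior probability $1/2$ and ability $1/2$ on every task, and all bad types have abilities in $[1/4,1/2]$. Simple environments are group monotone. The first-best payoff is $1/2$, and failing everyone yields $0$.

**Theorem 2.** *For every $\varepsilon\in(0,1/4)$ there are $c>0$ and $T_0$ such that, for all $T,I\ge T_0$, there is a simple environment with at most $I$ types in which*

- *(i) some test of length $T$ yields at least $1/2-\varepsilon$;*
- *(ii) every menu of fixed-form tests of length at most $cT\min\{\log I,\log^2T\}$, monotone or not, yields at most $\varepsilon$.*

In the main construction, a bad type has rare weaknesses whose sizes are spread over many scales. One round through a block of tasks says almost nothing about whether the agent is bad. It does, however, rule out half of the bad types, and shirking cannot help a bad type to be ruled out. The adaptive test moves on to a block on which the remaining types have more weaknesses. That block can be shorter, and the block lengths form a convergent series.

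A fixed-form test cannot follow this trail. It also cannot add up evidence across scales, which costs one logarithm, and it must guard against false alarms, which costs another.

## 5. The cost of shirking

So far, both tests in each comparison have faced a strategic agent. We now start from Deb and Stewart's benchmark, in which the agent always exerts full effort. Some assumption is needed here, because a bad type who is more able than a good type can imitate him.

**Theorem 3.** *For every $\eta\in(0,1/2)$ there is a constant $C$ such that, under group monotonicity, for every test $\rho$ of length $T$ there is a monotone test of length at most $CT\min\{\log I,\log T\}$ with*

$$v_i\ge f(\theta_i;\rho)-\eta\ \text{ for all good }i,\qquad v_j\le f(\theta_j;\rho)+\eta\ \text{ for all bad }j.$$

*The same guarantees are attained by a single monotone fixed-form test of length at most $CT\min\{\log I,\log^2T\}$.*

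**Theorem 4.** *For every $\varepsilon\in(0,1/4)$ there is $c>0$ such that, for all large $T$, there is a simple environment in which*

- *(i) under full effort, some test of length $T$ yields at least $1/2-\varepsilon$;*
- *(ii) with a strategic agent, every test or menu of length at most $cT\log T$ yields at most $\varepsilon$.*

In a simple environment, shirking moves a bad type further from the good type on every task, so it may seem unable to protect him. But the *absence* of a weakness can tell the principal where to look next. In our construction, a bad type feigns weaknesses that are too sparse to incriminate him, and thereby erases this information.

## 6. Discussion

### 6.1 The statistical problem

The proof of Theorem 2 also establishes (i) and (ii) when the agent must exert full effort. Together with the last sentence of Theorem 3, this answers a question with no incentives in it. In the sequential choice of binary experiments under group monotonicity, at a fixed small error tolerance, the worst-case saving from adaptivity is a factor of order $\min\{\log I,\log^2T\}$.

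### 6.2 Scope

Our results allow a fixed additive error and do not identify exactly optimal tests. The menus use random lists of tasks, although by Observation 2 a list can be disclosed once the agent has chosen his item. The lower bounds are worst-case statements, and the main construction uses exponentially many tasks in $T$. Unlike Theorem 2, Theorem 4 places no limit on the number of types. We do not claim that the first bound of Theorem 3 is tight in $I$.

## Appendix: Proofs

We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy.

Suppose $t$ independent observations have common law $P$ or $P'$, where $\sum_x\sqrt{P(x)P'(x)}\le1-h$. Let $\mathcal L$ be the likelihood ratio of $P$ against $P'$. Markov's inequality applied to $\mathcal L^{-1/2}$ and $\mathcal L^{1/2}$ gives

$$P(\mathcal L<y)\le\sqrt y\,(1-h)^t,\qquad P'(\mathcal L\ge1)\le(1-h)^t.\tag{1}$$

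For $b<a$ and $y>1$, an *$(a,b,y)$-hurdle* repeats a task until the likelihood ratio of success probability $a$ against $b$ reaches $y$. It has three properties.

- At success probability $a$, its expected duration is at most $\sqrt y/H(a,b)$, by summing (1) over $t$.
- If the success probability never exceeds $b$, it is ever cleared with probability at most $1/y$, because the ratio is a nonnegative supermartingale.
- Changing a failure to a success never lengthens it. Hence a test that requires a list of hurdles to be cleared by a deadline is monotone.

### Proof of Lemma 1

Expectations are under ability $m$ with full effort, and the history includes the realized deterministic test. Let $R_t$ be the square root of the likelihood ratio of $\theta$ against $m$ after $t$ periods. With $H_t=H(m(q_t),\theta(q_t))$, the conditional mean of $R_t$ is $R_{t-1}(1-H_t)$.

Let $\tau$ be the first $t$ with $R_t\ge2$, or $T$ if there is none. Since $\mathbb ER_\tau^2=1$,

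$$\mathbb E(R_\tau-1)^2=2(1-\mathbb ER_\tau)=2\,\mathbb E\sum_{t\le\tau}R_{t-1}H_t\le4T\sum_qw(q)H(m(q),\theta(q)).$$

Also, $(1-R_T^2)^+\le2|R_\tau-1|$. Indeed, the right side is at least $2$ if $R_\tau\ge2$, and otherwise $\tau=T$. The total variation distance between the two laws of the history is $\mathbb E(1-R_T^2)^+$, so Cauchy–Schwarz gives the result. □

### Proof of Lemma 2

Let $h=\gamma^2/(16T)$. By Lemma 1,

$$\sum_qw(q)H\big(m(q),(m\wedge\theta)(q)\big)\ge h\quad\text{for all }\theta\in D.\tag{2}$$

*Part (a).* Draw $\lceil h^{-1}\log((|D|+1)/\gamma)\rceil$ tasks independently from $w$. Pass the agent if the likelihood ratio of $m$ against $m\wedge\theta$ is at least $1$ for every $\theta\in D$. This verdict is monotone. The ratio for $\theta$ involves only tasks with $\theta(q)<m(q)$, so it has the same law under $\theta$ as under $m\wedge\theta$. Now apply (1) and (2) to the task–outcome pairs, with a union bound over $D$ for ability $m$.

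*Probes.* Let $K=\lceil\log_2(2/h)\rceil$. A *probe* is a pair $(q,k)$ with $1\le k\le K$. It *applies* to $\theta$ if $\theta(q)<m(q)$ and $H(m(q),\theta(q))\ge2^{-k}$. If it applies to some member of $D$, let $b(q,k)$ be the largest value of $\theta(q)$ among those members. Then $H(m(q),b(q,k))\ge2^{-k}$.

A *draw* selects $(q,k)$ with probability $w(q)2^{-k}$. It is blank with the remaining probability, and also if the probe applies to no member of $D$. For $x\in[0,1)$,

$$\sum_{k=1}^K2^{-k}\mathbf 1\{2^{-k}\le x\}\ge x-2^{-K}.$$

By (2), a draw therefore applies to any given $\theta\in D$ with probability at least $h/2$. Make $N=\lceil(4/h)\log(2/\gamma)\rceil$ independent draws.

*Part (b).* Let $u=\log(2N/\gamma)\ge1$. For each nonblank draw $(q,k)$, assign $q$ exactly $\lceil2^ku\rceil$ times. The probe is cleared if the likelihood ratio of $m(q)$ against $b(q,k)$ on these attempts is at least $1$.

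The expected length of the list is at most $2NKu$. If its length exceeds $4NKu/\gamma$, which has probability at most $\gamma/2$, discard the list and fail the agent. Otherwise, pass him if he clears every probe. This test is fixed-form and monotone, and $4NKu/\gamma=O(T\log^2T)$.

By (1), ability $m$ fails with probability at most $\gamma/2+Ne^{-u}=\gamma$. If a probe applies to $\theta$, then $\theta(q)\le b(q,k)$, so $\theta$ clears it with probability at most $e^{-u}$. Hence $\theta\in D$ passes with probability at most $e^{-Nh/2}+e^{-u}\le\gamma$.

*Part (c).* For each nonblank draw $(q,k)$, set an $(m(q),b(q,k),2)$-hurdle on task $q$. Pass the agent if he clears them all within $2NK/\gamma=O(T\log T)$ periods. Ability $m$ needs at most $\sqrt2NK$ periods in expectation, so he fails with probability at most $\gamma$. Each draw independently produces a hurdle that $\theta\in D$ never clears with probability at least $h/4$. So $\theta$ passes with probability at most $e^{-Nh/4}\le\gamma$. □

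### Proof of Theorem 3

Let $m$ be the pointwise maximum of the bad abilities. Every good ability is at least $m$. Put $p=f(m;\rho)$ and $\gamma=\eta/2$. Let $D^-$ consist of the bad abilities with $f(\theta;\rho)\le p-\gamma$, and $D^+$ of the good abilities with $f(\theta;\rho)\ge p+\gamma$.

Lemma 2 gives a monotone test $\rho^-$ that passes $m$ with probability at least $1-\gamma$ and each member of $D^-$ with probability at most $\gamma$.

Next, exchange success and failure in $\rho$, and apply Lemma 2 to $1-m$ and $\{1-\theta:\theta\in D^+\}$. In the resulting test, exchange both the outcomes and the verdicts. This gives a monotone test $\rho^+$ that passes $m$ with probability at most $\gamma$ and each member of $D^+$ with probability at least $1-\gamma$.

Run both tests. Pass the agent if he passes $\rho^+$. If he passes only $\rho^-$, pass him with probability $p$. The combined test is monotone. By Observation 2:

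- good types in $D^+$ pass with probability at least $1-\gamma$, and other good types with probability at least $p(1-\gamma)\ge f(\theta_i;\rho)-2\gamma$;
- bad types in $D^-$ pass with probability at most $2\gamma$, and other bad types with probability at most $p+\gamma\le f(\theta_j;\rho)+2\gamma$.

Parts (a) and (c) of Lemma 2 give the first length bound. Parts (a) and (b) give the second. □

### Hidden weaknesses

In a simple environment, say that a task has *gap* $g$ if the ability on it is $(1-g)/2$. Code failure as $+1$ and success as $-1$. Under full effort, an outcome $Z$ then has mean $g$. Relative to gap $0$, its likelihood ratio is $1+gZ$ and its relative entropy is at most $g^2$.

For an integer $n\ge1$ and a real $\Lambda\ge16^n$, let $\mu(n,\Lambda)$ put probability $p_k=4^k/\Lambda$ on gap $2^{-k}$ for $k=1,\dots,n$, and the rest on gap $0$. Then

$$\sum_kp_k\le\frac13,\qquad\sum_kp_k2^{-k}\le\frac{2^{n+1}}\Lambda,\qquad\sum_kp_k4^{-k}=\frac n\Lambda.\tag{3}$$

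We show below that order $\Lambda/n$ observations detect such gaps if their locations and sizes are known. Otherwise, many more are needed.

**Lemma 3.** *A procedure makes at most $N$ tosses of finitely many $\pm1$-valued coins. Let $P_0$ be the law of its record when all coins are fair. Let $P$ be the law when their means are drawn independently from $\mu(n,\Lambda)$.*

- *(a) If the tosses are scheduled in advance, then $\mathrm{TV}(P,P_0)\le3\sqrt{N/(\lambda\Lambda)}$, where $\lambda=\log_{16}\Lambda$.*
- *(b) For any adaptive, randomized procedure, $\mathrm{TV}(P,P_0)\le28\sqrt{N/\Lambda}$.*

*Proof.* (a) Consider a coin tossed $t$ times. Reset its gap to $0$ if the gap is $2^{-k}$ with $4^k<t/\lambda$. This happens with probability at most $4t/(3\lambda\Lambda)$. After the reset, the chi-squared divergence of its tosses from fair tosses is

$$\sum_{k,k'}p_kp_{k'}\big((1+2^{-k-k'})^t-1\big),$$

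summed over the remaining scales. On these scales $t2^{-k-k'}\le\lambda$. Using $e^x-1\le xe^x$, (3), and $n\le\lambda$, the sum is at most

$$\frac{4te^\lambda4^n}{\Lambda^2}\le\frac{4t}{\Lambda}\Big(\frac e4\Big)^\lambda\le\frac{4t}{\lambda\Lambda}.$$

Relative entropy is at most the chi-squared divergence and adds across coins. With $y=N/(\lambda\Lambda)$, Pinsker's inequality gives $\mathrm{TV}\le\frac43y+\sqrt{2y}$. This is at most $3\sqrt y$ if $y\le1$, and otherwise the claim is trivial.

(b) Condition on the procedure's randomization, and put $y=N/\Lambda$. Define a law $\tilde P$ like $P$, except that a coin with gap $2^{-k}$ *switches* permanently to being fair once the running sum of its tosses reaches $2^k$.

Under this rule, the likelihood ratio of gap $2^{-k}$ against gap $0$ never exceeds $e$, since $1+gZ\le e^{gZ}$. The prior and the likelihood both factor across coins. So at every history, the $\tilde P$-posterior probability that a given coin has gap $2^{-k}$ is at most $\frac{3e}2p_k$. By (3), the conditional mean of the next toss lies in $[0,3e2^n/\Lambda]$. The chain rule and Pinsker's inequality give

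$$\mathrm{KL}(\tilde P\,\|\,P_0)\le9e^24^nN/\Lambda^2\le17y,\qquad\mathrm{TV}(\tilde P,P_0)\le3\sqrt y.$$

The laws $P$ and $\tilde P$ can be coupled to agree unless some coin switches. Let $W_x\ge0$ be the largest running sum of coin $x$. Given the record, the $\tilde P$-probability that some coin has switched is at most $\min\{1,F\}$, where

$$F=\sum_x\ \sum_{k:\,2^k\le W_x}\frac{3e}2p_k\le\frac{2e}\Lambda\sum_xW_x^2 .$$

Under $P_0$, each running sum is a martingale in the procedure's own time. Doob's inequality bounds $\mathbb E_0W_x^2$ by four times the expected number of tosses of $x$. Hence $\mathbb E_0F\le8ey\le22y$, and a switch has $\tilde P$-probability at most $22y+3\sqrt y$.

Therefore $\mathrm{TV}(P,P_0)\le22y+6\sqrt y$. This proves the claim for $y\le1$, and otherwise it is trivial. □

### A tree of tasks

Theorems 2 and 4 share the following construction. Fix $\alpha=\varepsilon/6$, and let $n$ be an integer with $1\le n\le(\log T)/20$. Throughout, $T$ is large in a way that depends only on $\alpha$. Set

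$$A=18\sum_{\ell\ge0}\Big(\frac23\Big)^\ell\log\frac{2^\ell}\alpha,\qquad\Lambda=\frac{nT}A,\qquad L=\Big\lceil\frac{13}{12}\log_2\Lambda\Big\rceil .$$

For $0\le\ell<L$, set

$$\Lambda_\ell=\Big(\frac23\Big)^\ell\Lambda,\qquad M_\ell=\Big\lceil\frac{9\Lambda_\ell}n\log\frac{2^\ell}\alpha\Big\rceil ,$$

and let $M_L=\lceil32\log(1/\alpha)\rceil$. Then

$$\sqrt T\le\Lambda\le T\log T,\qquad\Lambda_\ell\ge\Lambda^{1/3}\ge16^n,\qquad\sum_{\ell\le L}M_\ell\le\frac T2+L+M_L\le T.$$

**Nodes.** A node of depth $\ell\le L$ is a sequence $(z_0,\dots,z_{\ell-1})$ with $z_k\in\{\pm1\}^{M_k}$. Each node of depth $\ell<L$ has its own tasks, numbered $1,\dots,M_\ell$. Each leaf, meaning a node of depth $L$, has one task. Thus $|Q|\le T2^T\le e^T$.

**Keys.** For each $\ell<L$, draw a *key* $c_\ell$ with $M_\ell$ coordinates, all independently from $\mu(n,\Lambda_\ell)$. Say that $c$ *fits* $z$ if $\langle c,z\rangle\ge\|c\|^2/2$, and put $\phi(c)=\exp(-\|c\|^2/8)$. Hoeffding's inequality gives two facts.

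- If $z$ comes from tasks with gap $0$ under full effort, then $c$ fits $z$ with probability at most $\phi(c)$.
- If $z$ comes from tasks with gaps $c$, then $c$ fails to fit $z$ with probability at most $\phi(c)$. This holds for every strategy, since shirking only raises the coordinates of $z$.

Since $1-e^{-g^2/8}\ge g^2/9$ for $g\le1/2$, (3) gives

$$\mathbb E\phi(c_\ell)\le\big(1-n/(9\Lambda_\ell)\big)^{M_\ell}\le\alpha2^{-\ell}.\tag{4}$$

**The descent.** This test starts at the root. It assigns each task of the current node once and appends the vector of outcomes to obtain the next node. At a leaf, it assigns the task $M_L$ times and passes the agent if the average outcome is below $1/4$.

The descent lasts at most $T$ periods. By Hoeffding's inequality, at the leaf an agent with gap $0$ and full effort fails with probability at most $\alpha$. An agent with gap $1/2$ passes with probability at most $\alpha$, whatever his effort.

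### Proof of Theorem 2

Bad types will be equally likely. For a list of $S$ tasks, let $P_0$ be the good type's law of full-effort outcomes, and let $\hat P$ be the average of the bad types' laws. Every bad type can copy the good type's choice of test and strategy. By Observation 1, a menu of fixed-form tests of length $S$ therefore yields at most

$$\tfrac12\max_{\text{lists}}\mathrm{TV}(\hat P,P_0).\tag{5}$$

Put $J=I-1$.

**Case 1: $J<T^{1/\alpha}$.** Let $M=\min\{J,\lfloor\sqrt T\rfloor\}$ and $g^2=8M/(\alpha^{3/2}T)\le1/4$. There are $M$ tasks and $M$ bad types. Bad type $x$ has gap $g$ on task $x$ and gap $0$ elsewhere.

Require a $(\frac12,\frac{1-g}2,\frac1\alpha)$-hurdle to be cleared on every task within $T$ periods. Since $H(\frac12,\frac{1-g}2)\ge g^2/8$, the good type needs at most $\alpha T$ periods in expectation. He fails with probability at most $\alpha$, and each bad type passes with probability at most $\alpha$. This proves (i).

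Suppose a list assigns task $x$ exactly $t_x$ times. At most $2g^2S/\log M$ tasks have $g^2t_x>\frac12\log M$. Replace the laws of the corresponding types by $P_0$. The resulting mixture has chi-squared divergence from $P_0$ equal to $M^{-2}\sum((1+g^2)^{t_x}-1)$, summed over the other tasks. This is at most $M^{-1/2}$. Hence

$$\mathrm{TV}(\hat P,P_0)\le\frac{16S}{\alpha^{3/2}T\log M}+M^{-1/4}.$$

In this case $\log M$ is at least a constant multiple of $\log I$, with the constant depending only on $\alpha$. So (ii) follows for small $c$ and large $T_0$.

**Case 2: $J\ge T^{1/\alpha}$.** Use the tree with

$$n=\Big\lfloor\min\Big\{\frac{\alpha\log J}{\log T},\frac{\log T}{20}\Big\}\Big\rfloor,\qquad S=\big\lfloor(\alpha/70)^2\Lambda\log\Lambda\big\rfloor .$$

Then $cT\min\{\log I,\log^2T\}\le S\le T^2$ for some $c>0$ depending only on $\alpha$.

Call $z\in\{\pm1\}^{M_\ell}$ *narrow* at depth $\ell$ if the random key $c_\ell$ fits it with probability at most $1/2$. Given $\omega=(c_0,\dots,c_{L-1})$, call a node *live* if each of its entries $z_k$ is narrow at depth $k$ and is fitted by $c_k$. A given node of depth $\ell$ is live with probability at most $2^{-\ell}$.

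Bad type $\omega$ has gaps $c_\ell$ at each live node of depth $\ell<L$, gap $1/2$ at each live leaf, and gap $0$ elsewhere. We first analyze a random $\omega$, and then reduce the number of types.

*Step 1: The adaptive test.* Run the descent, but fail the agent as soon as an outcome vector is not narrow. For the good type under full effort, (4) and Markov's inequality bound the probability of this at depth $\ell$ by $2\alpha2^{-\ell}$. He therefore passes with probability at least $1-5\alpha$.

Type $\omega$ can pass only if a key fails to fit at a live node, or if he passes at a live leaf. Under any strategy, this has probability at most $\sum_\ell\phi(c_\ell)+\alpha$. By (4), this bound has mean at most $3\alpha$.

*Step 2: A fixed list.* Fix a list of $S$ tasks. Let $P_\omega$ be the law of its full-effort outcomes, and let $\bar P=\mathbb E_\omega P_\omega$. Let $P^\ell$ be the same mixture with all gaps at depths $\ell$ and greater set to zero. Thus $P^0=P_0$ and $P^{L+1}=\bar P$.

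Let $N_\ell$ count the entries of the list at live nodes of depth $\ell$, so that $\mathbb EN_\ell\le2^{-\ell}S$. For $\ell<L$, condition on $c_0,\dots,c_{\ell-1}$. Then $P^\ell$ and $P^{\ell+1}$ differ only on these $N_\ell$ entries, which are independent of the others. An entry whose task is numbered $x$ is a toss of a coin with mean $0$ under the first law and mean $c_\ell(x)$ under the second.

Since $\log_{16}\Lambda_\ell\ge(\log\Lambda)/9$, Lemma 3(a) and Jensen's inequality give

$$\mathrm{TV}(P^\ell,P^{\ell+1})\le9\Big(\frac34\Big)^{\ell/2}\sqrt{\frac S{\Lambda\log\Lambda}} .$$

Also, $\mathrm{TV}(P^L,P^{L+1})\le\mathbb EN_L\le S\Lambda^{-13/12}$. Summing,

$$\mathrm{TV}(\bar P,P_0)\le70\sqrt{S/(\Lambda\log\Lambda)}+S\Lambda^{-13/12}\le2\alpha .$$

*Step 3: Reducing the number of types.* Draw $J$ independent copies of $\omega$ to serve as the bad types. By (3), every task has mean squared gap at most $n/\Lambda$. So, for any list,

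$$\mathbb E_\omega\mathrm{KL}(P_\omega\|P_0)\le Sn/\Lambda\le n\log\Lambda\le2\alpha\log J .$$

Let $R_\omega=dP_\omega/dP_0$. The negative part of $\log R_\omega$ has $P_\omega$-mean at most $1$. By Markov's inequality,

$$\mathbb E_\omega P_\omega(R_\omega>\sqrt J)\le\frac{2\alpha\log J+1}{\frac12\log J}\le5\alpha .$$

The truncated ratio $R_\omega\mathbf 1\{R_\omega\le\sqrt J\}$ has second moment at most $\sqrt J$ under $P_0$. Its average over the $J$ draws therefore differs from its mean over $\omega$ by at most $J^{-1/4}$ in expected $L^1(P_0)$ norm. Restoring the truncated mass gives

$$\mathbb E\,\mathrm{TV}(\hat P,\bar P)\le5\alpha+J^{-1/4}\le6\alpha.$$

Changing one draw changes this distance by at most $1/J$. By McDiarmid's bounded differences inequality, the distance exceeds $7\alpha$ with probability at most $e^{-2\alpha^2J}$. There are at most $e^{T^3}$ lists, and $J\ge T^4$. So with probability greater than $1/2$, the distance is at most $7\alpha$ for every list.

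By Step 1 and Markov's inequality, with probability at least $1/2$ the sampled types pass the adaptive test with average probability at most $6\alpha$. Fix a sample with both properties. The adaptive test yields at least $(1-11\alpha)/2\ge1/2-\varepsilon$, while (5) is at most $9\alpha/2\le\varepsilon$. □

### Proof of Theorem 4

Use the tree with $n=\lfloor(\log T)/20\rfloor$. A bad type is now $\omega=(c_\ell,r_\ell)_{\ell<L}$, where the $r_\ell\in\{0,1\}$ are independent fair bits. The distribution of $\omega$ is the prior conditional on the agent being bad.

A node $(z_0,\dots,z_{\ell-1})$ is *live* if $\mathbf 1\{c_k\text{ fits }z_k\}=r_k$ for every $k<\ell$. Type $\omega$ has gaps $r_\ell c_\ell$ at live nodes of depth $\ell<L$, gap $1/2$ at live leaves, and gap $0$ elsewhere.

*Part (i).* Under full effort, the descent moves from a live node of depth $\ell$ to a live node with probability at least $1-\phi(c_\ell)$, for either value of $r_\ell$. By (4), bad types pass with average probability at most $3\alpha$. The good type passes with probability at least $1-\alpha$. The payoff is at least $1/2-2\alpha$.

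*Part (ii).* Define the *masked* ability of $\omega$ by using gaps $c_\ell$ in place of $r_\ell c_\ell$ at live nodes. It is at most his true ability. Apply Observation 1 to the good type's choice of test and strategy. It then suffices to prove the following for $S\le(\alpha/320)^3\Lambda$, a bound of order $T\log T$: in any deterministic test of length $S$, the full-effort history of the good type is within total variation distance $2\alpha$ of that of a random masked ability.

Write $\omega_{<\ell}=(c_k,r_k)_{k<\ell}$. Let $P^\ell(\cdot\mid\omega_{<\ell})$ be the law of the history when the masked gaps at depths less than $\ell$ are present and all other gaps are zero. Because of masking, $P^{\ell+1}$ depends on $\omega_{<\ell}$ and $c_\ell$, but not on $r_\ell$. Let $\bar P^{\ell+1}(\cdot\mid\omega_{<\ell})$ be its average over $c_\ell$.

We construct $\omega$ together with histories $X_0,\dots,X_{L+1}$. Draw $X_0$ from the good type's law $P^0$. For $\ell=0,\dots,L-1$, use fresh randomness to do the following.

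1. Given $(X_\ell,\omega_{<\ell})$, draw $X_{\ell+1}$ from a maximal coupling of $P^\ell(\cdot\mid\omega_{<\ell})$ and $\bar P^{\ell+1}(\cdot\mid\omega_{<\ell})$.
2. Draw $c_\ell$ from its posterior given $X_{\ell+1}$ and $\omega_{<\ell}$.
3. Draw $r_\ell$ as an independent fair bit.

By induction, $\omega_{<\ell}$ has its prior law, and $X_\ell$ has conditional law $P^\ell(\cdot\mid\omega_{<\ell})$. Finally, given $\omega$, couple $X_L$ maximally with a history $X_{L+1}$ of the full masked ability. These two agree unless $X_L$ visits a live leaf.

Each $r_k$ is independent of $(X_0,\omega_{<k},c_k)$. So, conditional on $X_0$, every node of depth $\ell$ is live with probability exactly $2^{-\ell}$. Let $N_\ell(X)$ count the periods that history $X$ spends at live nodes of depth $\ell$. Then

$$\mathbb EN_\ell(X_0)\le2^{-\ell}S.\tag{6}$$

For $\ell<L$ and $b>0$, we claim that

$$\Pr\big(X_{\ell+1}\ne X_\ell,\ N_\ell(X_\ell)\le b\big)\le28\sqrt{b/\Lambda_\ell}.\tag{7}$$

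Given $\omega_{<\ell}$, the left side is the sum of $(P^\ell(X)-\bar P^{\ell+1}(X))^+$ over histories with $N_\ell(X)\le b$. These histories keep their probabilities if the test is aborted just before $N_\ell$ would exceed $b$. The aborted test tosses the coins with means $c_\ell(x)$ at most $b$ times, and it can simulate all other outcomes from $\omega_{<\ell}$. Lemma 3(b) gives (7).

Put $y_\ell=(3/4)^\ell S/\Lambda$ and take $b=\Lambda_\ell y_\ell^{2/3}$. By (6), Markov's inequality, and (7),

$$\Pr(X_\ell=X_0,\ X_{\ell+1}\ne X_\ell)\le29\,y_\ell^{1/3}.$$

Summing over $\ell<L$, and using (6) for the leaves,

$$\Pr(X_{L+1}\ne X_0)\le320\,(S/\Lambda)^{1/3}+S\Lambda^{-13/12}\le2\alpha.\qquad\square$$
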